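\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PiM}{\Pi^{\mathrm M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Martingale couplings between stationary random measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourdain and Margheriti proved that two probability measures on the line in the convex order admit a martingale coupling whose cost for $|x-y|$ is at most twice their $W_1$ distance. No such inequality holds in dimension $d\ge2$. We ask what becomes of it for stationary random measures on $\R^d$, costs being counted per unit volume. We show that it then holds in every dimension, with the same sharp constant $2$, and without any order between the marginals. For the cost $|x-y|^\rho$ with $1<\rho<2$, we give a necessary condition and a nearly matching sufficient condition for the optimal martingale cost to be finite, in terms of the large scale fluctuations of the marginals. Between the Lebesgue measure and a Poisson process, the optimal martingale cost of order $\rho\ge1$ is finite iff $d\ge5$ or $\rho<d/2$. The martingale constraint thus moves the critical dimension of Poisson transport from two to four.
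\end{abstract}

\section{Introduction}

Let $d\in\N^*$ and let $(\Omega,\mathcal F,\PP)$ be a standard Borel probability space on which $\R^d$ acts measurably by $\PP$-preserving maps $(\theta_a)_{a\in\R^d}$. A random measure $\xi$ on $\R^d$ or on $\R^d\times\R^d$ is called stationary if $\xi(\theta_a\omega)$ is the image of $\xi(\omega)$ by the translation of all the variables by $-a$. We denote by $\lambda$ the Lebesgue measure, by $D$ the cube $[0,1)^d$, and by $\mathcal S$ the set of stationary random measures $\mu$ on $\R^d$ whose intensity $\langle\mu\rangle=\E[\mu(D)]$ is finite. For $\mu,\nu\in\mathcal S$, let $\Pi(\mu,\nu)$ be the set of stationary random measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. Such a coupling $M(dx,dy)=\mu(dx)\,m(x,dy)$ is a martingale coupling, which we write $M\in\PiM(\mu,\nu)$, if almost surely, for $\mu(dx)$-almost all $x$, the probability measure $m(x,dy)$ has a finite first moment and mean $x$. For $\rho\ge1$ we set
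\[
\C_\rho(P)=\E\int_{D\times\R^d}|y-x|^\rho\,P(dx,dy),\quad
W_\rho(\mu,\nu)=\inf_{P\in\Pi(\mu,\nu)}\C_\rho(P)^{1/\rho},\quad
\M_\rho(\mu,\nu)=\inf_{M\in\PiM(\mu,\nu)}\C_\rho(M)^{1/\rho},
\]
where $|\cdot|$ is the Euclidean norm and $\inf\emptyset=+\infty$.

These are the versions per unit volume of quantities which are familiar for probability measures. In that setting martingale couplings exist only between marginals in the convex order, by Strassen's theorem \cite{Str}. For such marginals on the line, Jourdain and Margheriti \cite{JM} proved the stability inequality $\M_1\le2W_1$, with a sharp constant (see \cite{JM2} for $\rho>1$). Br\"uckerhoff and Juillet \cite{BJ} showed that no constant is suitable when $d\ge2$.

The construction of \cite{JM} starts from the comonotonous coupling and removes its drift by exchanges between pairs of quantiles. An exchange with a partner at distance $R$ is performed with a probability proportional to $1/R$, so its cost does not depend on $R$. The convex order only serves to guarantee that every quantile finds a partner on the proper side. In an infinite homogeneous medium there should be no shortage of partners. What then remains of the convex order, and of the restriction to dimension one? Our first result is that both disappear:
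\begin{equation}\label{main1}
\forall d\in\N^*,\quad\forall\mu,\nu\in\mathcal S,\qquad W_1(\mu,\nu)\le\M_1(\mu,\nu)\le2W_1(\mu,\nu),
\end{equation}
and the constant $2$ is sharp in every dimension.

For $\rho>1$ distant exchanges are expensive, and the martingale constraint can make the cost infinite. Our second result says exactly when this happens for a Poisson process $\xi$ with unit intensity. For all $\rho\ge1$,
\begin{equation}\label{main2}
\M_\rho(\lambda,\xi)<+\infty\iff\M_\rho(\xi,\lambda)<+\infty\iff d\ge5\ \text{ or }\ \rho<d/2.
\end{equation}
By comparison, $W_\rho(\lambda,\xi)$ is finite iff $d\ge3$ or $\rho<d/2$ (see Corollary 1.4 \cite{HS} and the references given there). An element of $\PiM(\xi,\lambda)$ shares out the space among the Poisson points, fractionally, so that each point receives a unit volume of which it is the barycentre. By \eqref{main2}, this can be done with a finite second moment iff $d\ge5$.

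Stationary couplings without the martingale constraint have been much studied since the extra head problem of Liggett \cite{Lig}. We refer to Holroyd and Liggett \cite{HL}, Holroyd and Peres \cite{HP} and Hoffman, Holroyd and Peres \cite{HHP} for allocations, to Last and Thorisson \cite{LT} for the general theory, and to Huesmann and Sturm \cite{HS} for optimal couplings. On the relation between transport and large scale fluctuations, we refer to \cite{KLLY,LR,LK}. To our knowledge the martingale problem has not been considered in this setting. The closest idea that we know is due to Gabrielli, Joyce and Torquato \cite{GJT}, who observed that placing a point at the centre of mass of each cell of an equal volume tiling strongly suppresses fluctuations. Our lower bounds rest on the same cancellation in a Taylor expansion, combined with a central limit argument as in \cite{Lig,HL}. For probability measures, the correction of the drift of a given coupling is studied on the line by Wiesel \cite{Wie} and Jourdain and Margheriti \cite{JM3}, and in higher dimension, under a nondegeneracy assumption, by Mattesini and Wiesel \cite{MW}.

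In Section \ref{sec:stab} we prove \eqref{main1}, together with an exact formula for $\M_1$. The exchanges of \cite{JM} are replaced by shifts of quantile functions along infinite tubes. In Section \ref{sec:flows} we show that a martingale coupling can be extracted from any system of centred jumps which carries $\mu$ to $\nu$, whatever the number of times a particle has to jump. In Section \ref{sec:finite} we build such systems scale by scale. This yields a general criterion for $\rho<2$, a coupling with moments of all orders for marginals with a finite range of dependence in dimension $d\ge5$, and finally \eqref{main2} and its analogue for the Ginibre process. Auxiliary lemmas are gathered in Section \ref{sec:app}.

Random functions, sets and kernels are called stationary when they transform under $\theta_a$ as stationary measures do. Densities and disintegrations of stationary measures are always taken in a stationary version, which Palm calculus provides (see for instance Proposition 2.2 \cite{KLLY}). Identities between random measures hold almost surely. For a stationary measure $J$ on $\R^d\times\R^d$, we denote by $J_1$ and $J_2$ its marginals and by $j$ the Markov kernel such that $J(dx,dy)=J_1(dx)\,j(x,dy)$, and similarly with other letters. We constantly use the mass transport principle $\langle J_1\rangle=\langle J_2\rangle$ (Lemma \ref{campbell}). It shows that in the mean integral of a nonnegative stationary function against $J$, either variable may be the one restricted to $D$. For a stationary function $f$ on $\R^d$ we set $\|f\|_q=\E[|f(0)|^q]^{1/q}$. Convolution with a probability measure does not increase this norm.

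\section{The stability inequality for stationary marginals}\label{sec:stab}

\subsection{A simple example}\label{sec:example}

Let $U$ be uniformly distributed on $D$, let $\mu=\sum_{z\in\Z^d}\delta_{z+U}$ and let $\nu$ be the translate of $\mu$ by $ae_1$, where $a\in(0,1)$. Then $0<W_1(\mu,\nu)\le a$. The drift of the translation can be cancelled by sending a small part of each atom backwards. Indeed, for all $n\in\N^*$ the kernel
\[
m(x,dy)=\Big(1-\frac an\Big)\delta_{x+ae_1}(dy)+\frac an\,\delta_{x+(a-n)e_1}(dy)
\]
has mean $x$ and maps $\mu$ to $\nu$. Its cost $2a(1-a/n)$ is less than $2a$, however large $n$ is. By symmetry there is also a martingale coupling from $\nu$ to $\mu$, which could not happen for two distinct probability measures with finite first moments.

Under any $M\in\PiM(\mu,\nu)$, the first coordinate $h$ of $y-x$ is centred and belongs to $a+\Z$. On this set $|h|\ge2a(1-a)+(2a-1)h$, since both sides agree at $a-1$ and $a$ and $|h|$ is convex. Therefore
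\begin{equation}\label{sharp}
\M_1(\mu,\nu)=2a(1-a)\ge2(1-a)W_1(\mu,\nu).
\end{equation}

\subsection{Stability inequality}

Let $\mu,\nu\in\mathcal S$. For a stationary function $f$ with values in $\R^d$, let $\|f\|_\mu=\E\int_D|f|\,d\mu$. This is the $L^1$ norm for the Palm measure of $\mu$. For $P\in\Pi(\mu,\nu)$ such that $\C_1(P)<+\infty$, let
\[
\Delta_P(x)=\int_{\R^d}(x-y)\,p(x,dy),\qquad\text{so that}\qquad\|\Delta_P\|_\mu\le\C_1(P).
\]

\begin{theorem}\label{thm1}
For all $d\in\N^*$ and $\mu,\nu\in\mathcal S$,
\begin{equation}\label{formula}
\M_1(\mu,\nu)=\inf\big\{\C_1(P)+\|\Delta_P\|_\mu\ \big|\ P\in\Pi(\mu,\nu),\ \C_1(P)<+\infty\big\}\le2W_1(\mu,\nu).
\end{equation}
In no dimension can the constant $2$ be lowered.
\end{theorem}

The theorem follows from the next proposition, which says that the drift of any coupling can be removed by rerouting an arbitrarily small proportion of the mass.

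\begin{proposition}\label{correction}
Let $P\in\Pi(\mu,\nu)$ be such that $\C_1(P)<+\infty$ and let $\varepsilon\in(0,1)$. There exists $M\in\PiM(\mu,\nu)$ such that $M\ge(1-\varepsilon)P$ and $\C_1(M)\le\C_1(P)+\|\Delta_P\|_\mu+\varepsilon$.
\end{proposition}

In the example we used the invariance of $\mu$ under a long translation. The following lemma provides a substitute for an arbitrary stationary measure.

\begin{lemma}\label{shift}
Let $\xi\in\mathcal S$ and $v\in\R^d\setminus\{0\}$. There exist couplings $S_R\in\Pi(\xi,\xi)$, $R>0$, such that
\[
\E\int_{D\times\R^d}\Big|\frac{y-x}R-v\Big|\,S_R(dx,dy)\underset{R\to+\infty}{\longrightarrow}0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{shift}]
A linear change of coordinates multiplies all intensities by the same constant and replaces the norm by an equivalent one, so we may suppose that $v=e_1$. For $w\in\R^{d-1}$, let $\xi^w$ be the restriction of $\xi$ to the tube $\R\times(w+[0,1)^{d-1})$. Then $\xi=\int\xi^w\,dw$ (when $d=1$ there is a single tube). The image $\bar\xi^w$ of $\xi^w$ by $x\mapsto x_1$ is a random measure on $\R$, stationary under $(\theta_{te_1})_{t\in\R}$, with intensity $\langle\xi\rangle$.

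Let $F_w$ be the right-continuous nondecreasing function such that $F_w(0)=0$ and $dF_w=\bar\xi^w$. By Birkhoff's theorem, almost surely $F_w(t)/t\to\ell_w$ as $t\to\pm\infty$, where $\ell_w$ is the conditional expectation of $\bar\xi^w([0,1))$ given the events invariant under $(\theta_{te_1})_{t\in\R}$. Hence $\E[\ell_w]=\langle\xi\rangle$, and $\xi^w=0$ almost surely on $\{\ell_w=0\}$. Where the limit vanishes or does not exist, we set $S_R^w=0$.

On $\{\ell_w>0\}$, the quantile function $F_w^{-1}(u)=\inf\{t\mid F_w(t)\ge u\}$ is defined on $\R$ and maps the Lebesgue measure to $\bar\xi^w$. So the image $\bar S^w_R$ of the Lebesgue measure by
\[
u\mapsto\big(F_w^{-1}(u),\,F_w^{-1}(u+R\ell_w)\big)
\]
has both marginals equal to $\bar\xi^w$. We lift it to a coupling $S_R^w$ of $\xi^w$ with itself by drawing the last $d-1$ coordinates of $x$ and of $y$ independently, from their conditional laws under $\xi^w$ given $x_1$ and $y_1$. A change of origin on the axis only translates the variable $u$. Therefore $S_R=\int S^w_R\,dw$ is stationary and belongs to $\Pi(\xi,\xi)$.

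Under $S_R$, the last $d-1$ coordinates of $y-x$ are bounded by $1$, so their contribution tends to $0$. As for the first coordinate, stationarity in $w$ and Fubini's theorem give
\[
\E\int_{D\times\R^d}\Big|\frac{y_1-x_1}R-1\Big|\,dS_R=\E\int_{[0,1)\times\R}\Big|\frac{y_1-x_1}R-1\Big|\,d\bar S^0_R=\int|Z_R-1|\,d\gamma,
\]
where
\[
Z_R(u)=\frac{F_0^{-1}(u+R\ell_0)-F_0^{-1}(u)}R\ge0,\qquad\gamma(d\omega,du)=\1_{\{\ell_0>0,\ F_0^{-1}(u)\in[0,1)\}}\,\PP(d\omega)\,du.
\]
The measure $\gamma$ has mass $\langle\xi\rangle$, and $Z_R\to1$, $\gamma$-almost everywhere. Since $F_0^{-1}(u)\le0$ iff $u\le0$, we have $\bar S_R^0(\{x_1\le0<y_1\})=R\ell_0$. Lemma \ref{campbell} in dimension one then yields
\[
\int Z_R\,d\gamma=\frac1R\,\E\int_{[0,1)\times\R}(y_1-x_1)\,d\bar S_R^0=\frac1R\,\E\big[\bar S_R^0(\{x_1\le0<y_1\})\big]=\langle\xi\rangle.
\]
By Scheff\'e's lemma, $Z_R\to1$ in $L^1(\gamma)$.
\end{proof}

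\begin{proof}[Proof of Proposition \ref{correction}]
Let $\Delta=\Delta_P$ and $b(x)=x-\Delta(x)=\int y\,p(x,dy)$. We look for a Markov kernel which preserves $\mu$ and maps $b$ to the identity. Let us call balanced a stationary nonnegative kernel $A$ such that the two marginals of $\mu(dx)\,A(x,dy)$ coincide. For such a kernel we set
\[
r(A)=\sup_{\omega,x}A(x,\R^d),\qquad c(A)=\C_1\big(\mu(dx)\,A(x,dy)\big),\qquad\mathcal DA(x)=\int(b(y)-b(x))\,A(x,dy).
\]
We have $b(y)-b(x)=(y-x)+\Delta(x)-\Delta(y)$, and by the mass transport principle
\begin{equation}\label{error}
\E\int_D\int_{\R^d}\big(|\Delta(x)|+|\Delta(y)|\big)\,A(x,dy)\,\mu(dx)\le2r(A)\|\Delta\|_\mu.
\end{equation}
In particular the integral which defines $\mathcal DA$ converges absolutely when $r(A)$ and $c(A)$ are finite.

We claim that for all $\delta>0$ and all stationary $f$ with $\|f\|_\mu<+\infty$, there is a balanced kernel $A$ such that
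\begin{equation}\label{approx}
r(A)\le\delta,\qquad c(A)\le\|f\|_\mu+\delta,\qquad\|\mathcal DA-f\|_\mu\le\delta.
\end{equation}
By density of the simple functions, it is enough to consider $f=\sum_{i=1}^nv_i\1_{E_i}$, where $v_i\ne0$ and the $E_i$ are disjoint stationary random sets. Let $s_R^i$ be the kernel of the coupling given by Lemma \ref{shift} for $\xi=\1_{E_i}\mu$ and $v=v_i$. The kernel $A_R(x,dy)=R^{-1}\sum_i\1_{E_i}(x)\,s^i_R(x,dy)$ is balanced and $r(A_R)\le1/R$. By Lemma \ref{shift} and \eqref{error}, $c(A_R)\to\|f\|_\mu$ and $\|\mathcal DA_R-f\|_\mu\to0$ as $R\to+\infty$. This proves the claim.

Let $f_1=\Delta$. For $n\ge1$, let $A^n$ satisfy \eqref{approx} with $f=f_n$ and $\delta=2^{-n-1}\varepsilon$, and let $f_{n+1}=f_n-\mathcal DA^n$. Then $\|f_{n+1}\|_\mu\le2^{-n-1}\varepsilon$. So $A=\sum_nA^n$ is balanced and satisfies
\[
r(A)\le\varepsilon,\qquad c(A)\le\|\Delta\|_\mu+\varepsilon,\qquad\mathcal DA=\sum_n(f_n-f_{n+1})=\Delta.
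\]
The Markov kernel $K(x,dz)=A(x,dz)+(1-A(x,\R^d))\,\delta_x(dz)$ preserves $\mu$. Hence
\[
M(dx,dy)=\mu(dx)\int_{z\in\R^d}K(x,dz)\,p(z,dy)
\]
belongs to $\Pi(\mu,\nu)$, and $M\ge(1-\varepsilon)P$. The triangle inequality and the mass transport principle give $\C_1(M)\le c(A)+\C_1(P)$. Finally, the mean of $m(x,dy)$ is $b(x)+\mathcal DA(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{correction}, $\M_1(\mu,\nu)$ is not greater than the infimum in \eqref{formula}. It is not smaller either, since $\Delta_M=0$ for a martingale coupling $M$. The inequality follows from $\|\Delta_P\|_\mu\le\C_1(P)$, and its sharpness from \eqref{sharp} with $a\to0$.
\end{proof}

The proof of \eqref{formula} is valid for any norm on $\R^d$. It also gives martingale couplings when $W_1$ is infinite.

\begin{corollary}\label{existence}
If there exists $P\in\Pi(\mu,\nu)$ such that almost surely $\int|y|\,p(x,dy)<+\infty$, $\mu(dx)$-almost everywhere, then $\PiM(\mu,\nu)\ne\emptyset$. In particular, $\PiM(\lambda,\xi)$ and $\PiM(\xi,\lambda)$ are non-empty for every ergodic simple point process $\xi\in\mathcal S$ with unit intensity.
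\end{corollary}

\begin{proof}
For $n\in\N$, let $E_n=\{x\mid n\le\int|y-x|\,p(x,dy)<n+1\}$. We apply Proposition \ref{correction} to each $\1_{E_n}(x)P(dx,dy)$, viewed as a coupling between its own marginals, and add the results. The first marginals are carried by disjoint sets, so the sum is a martingale coupling. For the last assertion, take for $P$ the stable allocation of \cite{HHP}, which is a stationary partition of $\R^d$, up to a null set, into bounded cells of unit volume, one for each point of $\xi$.
\end{proof}

\section{Martingale couplings derived from centred flows}\label{sec:flows}

For $\rho>1$ we need a more flexible way to build couplings. We call centred flow a stationary measure $J$ on $\R^d\times\R^d$ such that $\langle J_1\rangle+\C_1(J)<+\infty$ and $\int y\,j(x,dy)=x$, $J_1(dx)$-almost everywhere. We write $\partial J=J_2-J_1$. A martingale coupling $M$ between $\mu$ and $\nu$ is a centred flow with $\partial M=\nu-\mu$. The advantage of flows is that their marginals are not prescribed, so they can be added freely.

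\begin{proposition}\label{flows}
Let $\mu,\nu\in\mathcal S$ and let $J$ be a centred flow such that $\partial J=\nu-\mu$. There exists $M\in\PiM(\mu,\nu)$ with the following properties.
\begin{enumerate}[(i)]
\item For all $\rho\in[1,2]$, $\C_\rho(M)\le C\,\C_\rho(J)$, where $C$ only depends on $d$ and $\rho$.
\item Suppose that $|y-x|\le L$, $J$-almost everywhere, and $\nu\ge c\lambda$, for some constants $L,c>0$. Suppose also that $J_1$ has a density $f$ with $\|f\|_q<+\infty$ for all $q\ge1$. Then $\C_\rho(M)<+\infty$ for all $\rho\ge1$.
\end{enumerate}
\end{proposition}

The stopping rule in the proof is the one known for finite Markov chains as the local rule, see Lov\'asz and Winkler \cite{LW}.

\begin{proof}
Let $\sigma=\nu+J_1=\mu+J_2$ and $s=d\nu/d\sigma$, so that $(1-s)\sigma=J_1$. Given $\omega$, we consider the chain $(X_n)_{n\ge0}$ which, when at $x$, stops with probability $s(x)$ and otherwise jumps according to $j(x,dy)$. Let $\tau$ be its number of jumps. We start it from $\mu$ and denote by $\mu_n$ the distribution of $X_n$ on $\{\tau\ge n\}$. Thus $\mu_0=\mu$ and $\mu_{n+1}=((1-s)\mu_n)j$. If $\sum_{k\le n}\mu_k\le\sigma$, then $\sum_{k\le n+1}\mu_k\le\mu+J_1j=\sigma$. By induction, $\sum_n\mu_n\le\sigma$.

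Let $\Q$ be the finite measure under which $(\omega,X_0)$ is distributed according to $\PP(d\omega)\1_D(x)\mu(dx)$ and the chain then runs as described. By the mass transport principle, for any nonnegative stationary function $\phi$,
\begin{equation}\label{occupation}
\int\sum_{n<\tau}\phi(X_n,X_{n+1})\,d\Q=\sum_n\E\int_{D\times\R^d}\phi(x,y)(1-s(x))\,\mu_n(dx)\,j(x,dy)\le\E\int_{D\times\R^d}\phi\,dJ.
\end{equation}
With $\phi=1$, this shows that $\tau$ is finite. The distribution $s\sum_n\mu_n$ of $X_\tau$ therefore has intensity $\langle\mu\rangle$, which is equal to $\langle\nu\rangle$ since $\langle J_1\rangle=\langle J_2\rangle$. It is bounded by $s\sigma=\nu$, hence equal to $\nu$ by Lemma \ref{campbell}. With $\phi(x,y)=|y-x|$, we see that given $(\omega,X_0)$, the martingale $(X_{n\wedge\tau})$ has integrable total variation. So the distribution $M$ of $(X_0,X_\tau)$ given $\omega$ belongs to $\PiM(\mu,\nu)$.

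For $\rho\in[1,2]$, the Burkholder--Davis--Gundy inequality gives
\[
\C_\rho(M)\le C\int\Big(\sum_{n<\tau}|X_{n+1}-X_n|^2\Big)^{\rho/2}d\Q\le C\int\sum_{n<\tau}|X_{n+1}-X_n|^\rho\,d\Q,
\]
and $(i)$ follows from \eqref{occupation}.

Under the assumptions of $(ii)$, $\sigma\ge(f+c)\lambda$, so $1-s\le f/(f+c)$, $\sigma$-almost everywhere. On $\{\tau>n\}$, either the chain jumps at least once from a point where $f>\sqrt n$, or it continues $n$ times in a row from points where the probability to continue is at most $(1+c/\sqrt n)^{-1}$. Using \eqref{occupation} for the first case, we get
\[
\Q(\tau>n)\le\E\big[f(0)\1_{\{f(0)>\sqrt n\}}\big]+\langle\mu\rangle\big(1+c/\sqrt n\big)^{-n}.
\]
The right-hand side decays faster than any power of $n$, and $|X_\tau-X_0|\le L\tau$.
\end{proof}

All our flows are superpositions of the symmetric jumps
\[
J[\xi,h](dx,dy)=\xi(dx)\,\tfrac12(\delta_{x+h}+\delta_{x-h})(dy),\qquad\xi\in\mathcal S,\ h\in\R^d.
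\]
Let $\kappa$ be a symmetric probability measure on $\R^d$ with finite first moment, and let $\widetilde\kappa$ be its image by $h\mapsto2h$. We define the two centred flows
\[
J^-_\kappa[\xi]=\int J[\xi,h]\,\kappa(dh),\qquad J^+_\kappa[\xi]=\int J[2\,\xi*\delta_h,h]\,\kappa(dh).
\]
Their first marginals are $\xi$ and $2\,\xi*\kappa$, and
\begin{equation}\label{elementary}
\partial J^-_\kappa[\xi]=-\xi+\xi*\kappa,\qquad\partial J^+_\kappa[\xi]=\xi+\xi*\widetilde\kappa-2\,\xi*\kappa.
\end{equation}
So, up to smoothed terms, $J^-_\kappa[\xi]$ removes the mass $\xi$ and $J^+_\kappa[\xi]$ delivers it. The second flow is what allows a martingale to reach a target more singular than its starting measure. From now on, a nonnegative stationary function is identified with the measure of which it is the density.

\section{On the finiteness of $\M_\rho$}\label{sec:finite}

\subsection{Exponents between one and two}

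Let $g_t$ be the density of the Gaussian distribution $\mathcal N_d(0,tI_d)$ and let $H_t\xi=\xi*g_t$. The size of $H_t(\nu-\mu)$ measures the discrepancy between the marginals at the scale $\sqrt t$. Its rate of decay governs the finiteness of $\M_\rho$.

\begin{theorem}\label{thm2}
Let $\mu,\nu\in\mathcal S$ and $\eta=\nu-\mu$.
\begin{enumerate}[(i)]
\item If $\rho\in[1,2]$ and $\M_\rho(\mu,\nu)<+\infty$, then $\|H_t\eta\|_1=o(t^{-\rho/2})$ as $t\to+\infty$.
\item Let $\rho\in[1,2)$, $\alpha>\rho$ and $q>d/(2-\rho)$. If $\E[\nu(D)^q]<+\infty$ and $\sup_{t\ge1}t^{\alpha/2}\|H_t\eta\|_q<+\infty$, then $\M_\rho(\mu,\nu)<+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm2} $(i)$]
Let $M\in\PiM(\mu,\nu)$ be such that $\C_\rho(M)<+\infty$, and let $\bar M$ be the distribution of the displacement, defined in Lemma \ref{campbell}. By the martingale property,
\[
H_t\eta(0)=\int\big(g_t(y)-g_t(x)-\nabla g_t(x)\cdot(y-x)\big)\,M(dx,dy).
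\]
By scaling and Taylor's formula, the $L^1(\lambda)$ norm of $g_t(\cdot+h)-g_t-h\cdot\nabla g_t$ is at most $C\min(|h|t^{-1/2},|h|^2t^{-1})$. Lemma \ref{campbell} yields
\[
t^{\rho/2}\|H_t\eta\|_1\le C\int t^{\rho/2}\min\big(|h|t^{-1/2},|h|^2t^{-1}\big)\,\bar M(dh).
\]
The integrand is bounded by $|h|^\rho$. When $\rho<2$ it tends to $0$, and we conclude by dominated convergence.

When $\rho=2$, we carry the expansion one step further. The $L^1(\lambda)$ norm of the remainder is at most $C\min(|h|^2t^{-1},|h|^3t^{-3/2})$, so its contribution is $o(1/t)$ in the same way. The term of order two is
\[
\frac1{2t}\sum_{k,l=1}^dt^{-d/2}\int\partial_{kl}g_1(x/\sqrt t)\,\sigma_{kl}(dx),\qquad\sigma_{kl}(dx)=\int_{y\in\R^d}(y_k-x_k)(y_l-x_l)\,M(dx,dy).
\]
Each $\sigma_{kl}$ is a difference of two elements of $\mathcal S$ and $\int\partial_{kl}g_1\,d\lambda=0$. By Lemma \ref{ergodic}, this term is $o(1/t)$ in $L^1(\PP)$.
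\end{proof}

For the converse, we write $\eta$ as a sum over the scales of terms $(H_t-I)\zeta$. Such a term is produced by a flow $J^-$ when $\zeta\ge0$. We could add a constant to $\zeta$ without changing the term, but $\zeta$ is unbounded. We add instead a slowly varying majorant, and the resulting error is handed over to the next scale, where it is much smaller.

\begin{proof}[Proof of Theorem \ref{thm2} $(ii)$]
Fix $\beta$ such that $\rho<\beta<\min(\alpha,2-d/q)$, then an integer $N\ge2$ such that
\begin{equation}\label{choiceN}
e^dN^{d/(2q)-1}\le\tfrac12N^{-\beta/2},
\end{equation}
and let $t_k=N^k$ for $k\in\N$. We will use the identity $H_{bt}-H_{at}=(H_t-I)\sum_{i=a}^{b-1}H_{it}$, valid for integers $0\le a<b$ with $H_0=I$.

We first smooth the marginals. Let $\kappa=\mathcal N_d(0,2I_d)$ and $J^0=J^-_\kappa[\mu]+J^+_\kappa[\nu]$. By \eqref{elementary}, $\eta-\partial J^0=H_2\eta+(H_2-H_8)\nu$. By assumption $H_2\eta=\sum_k(H_{2t_k}-H_{2t_{k+1}})\eta$ for the norm $\|\cdot\|_q$. Hence
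\begin{equation}\label{decomposition}
\eta-\partial J^0=\sum_{k\ge0}(H_{t_k}-I)H_{t_k}\zeta_k,\qquad\text{where}\quad\zeta_k=-\sum_{i=1}^{2N-2}H_{it_k}\eta-\1_{\{k=0\}}\sum_{i=1}^6H_i\nu.
\end{equation}
Splitting $\R^d$ into unit cubes, we see that $\|H_i\nu\|_q<+\infty$ for $i\ge1$. So $\|\zeta_k\|_q=O(t_k^{-\alpha/2})$.

Starting from $b_{-1}=0$, we define by induction the stationary functions
\[
w_k=\zeta_k-\frac{b_{k-1}}N,\qquad b_k=e^dN^{d/(2q)}\big(H_{t_{k+1}}|w_k|^q\big)^{1/q},\qquad\xi_k=H_{t_k}w_k+\frac1N\sum_{i=0}^{N-1}H_{t_{k+1}+it_k}b_k.
\]
By stationarity, $\|b_k\|_q=e^dN^{d/(2q)}\|w_k\|_q$. With \eqref{choiceN}, this gives $\|w_{k+1}\|_q\le\|\zeta_{k+1}\|_q+\frac12N^{-\beta/2}\|w_k\|_q$. Therefore
\begin{equation}\label{decay}
\|w_k\|_q+\|b_k\|_q+\|\xi_k\|_q=O(t_k^{-\beta/2}).
\end{equation}

Let us check that $\xi_k\ge0$. We use Jensen's inequality and $g_{t_k}\le N^{d/2}g_{t_{k+1}}$, then Lemma \ref{gauss} with $T=t_{k+1}$. For all $s\in(0,2t_{k+1}]$ they yield
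\[
|H_{t_k}w_k|\le N^{d/(2q)}\big(H_{t_{k+1}}|w_k|^q\big)^{1/q}=e^{-d}\,b_k\le H_sb_k,
\]
and it remains to average over $s=t_{k+1}+it_k$, $0\le i<N$.

Moreover,
\[
(H_{t_k}-I)\xi_k=(H_{t_k}-I)H_{t_k}\zeta_k-\frac1N(H_{t_k}-I)H_{t_k}b_{k-1}+\frac1N(H_{t_{k+1}}-I)H_{t_{k+1}}b_k.
\]
When we sum over $k$, the last two terms telescope, and their limit vanishes by \eqref{decay}. In view of \eqref{elementary} and \eqref{decomposition}, the measure
\[
J=J^0+\sum_{k\ge0}J^-_{\mathcal N_d(0,t_kI_d)}[\xi_k]
\]
satisfies $\partial J=\eta$. By \eqref{decay}, $\langle J_1\rangle<+\infty$ and $\C_\rho(J)\le\C_\rho(J^0)+C\sum_kt_k^{(\rho-\beta)/2}<+\infty$. So $J$ is a centred flow and Proposition \ref{flows} $(i)$ applies.
\end{proof}

\subsection{Moments of all orders in dimension at least five}

We say that a random function, or a family of random measures, has range $L$ if its restrictions to any two Borel sets at distance at least $L$ for the supremum norm are independent.

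\begin{theorem}\label{thm3}
Let $d\ge5$ and let $\mu,\nu\in\mathcal S$ have the same intensity. Suppose that the pair $(\mu,\nu)$ has a finite range and that $\mu(D)$ and $\nu(D)$ have moments of all orders. Then there exists $M\in\PiM(\mu,\nu)$ such that $\C_\rho(M)<+\infty$ for all $\rho\ge1$.
\end{theorem}

For $R>0$, let $\kappa_R$ be the uniform distribution on $[-R,R]^d$, so that $\widetilde\kappa_R=\kappa_{2R}$. The main step is the following lemma. As in the matching of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, the discrepancy is corrected one scale at a time. The cost of the scale $R$ is here about $R^{2-d/2}$ instead of $R^{1-d/2}$.

\begin{lemma}\label{bounded}
Under the assumptions of Theorem \ref{thm3}, suppose that $\mu$ has a density whose norms $\|\cdot\|_q$ are all finite. Then there is a centred flow $J$ such that $\partial J=\nu-\mu$, $|y-x|\le\sqrt d$ $J$-almost everywhere, and $J_1$ has a density whose norms $\|\cdot\|_q$ are all finite.
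\end{lemma}

\begin{proof}[Proof of Lemma \ref{bounded}]
Let $R_k=2^{k^2}$ for $k\in\N$, and set $\eta_0^+=\nu$, $\eta_0^-=\mu$ and $\eta_0=\nu-\mu$. We define by induction the stationary functions
\[
\eta_{k+1}=2\,\eta_k^+*\kappa_{R_k}-\eta_k^+*\kappa_{2R_k}-\eta_k^-*\kappa_{R_k},
\]
where for $k\ge1$, $\eta_k^+$ and $\eta_k^-$ are the positive and negative parts of $\eta_k$. By \eqref{elementary}, the flow
\[
J^k=J^+_{\kappa_{R_k}}[\eta_k^+]+J^-_{\kappa_{R_k}}[\eta_k^-]
\]
satisfies $\partial J^k=\eta_k-\eta_{k+1}$.

Let $L$ be a range for $(\mu,\nu)$ and let $k\ge1$. The value $\eta_k(x)$ only depends on the restriction of $(\mu,\nu)$ to the cube centred at $x$ with half side $2\sum_{i<k}R_i\le4R_{k-1}$. So $\eta_k^+$ and $\eta_k^-$ have range $(L+8)R_{k-1}$. By induction $\E[\eta_k(0)]=0$, so they also have the same mean. This mean cancels in the definition of $\eta_{k+1}$, because $2-1-1=0$. For $q\ge2$, Lemma \ref{range} then gives
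\[
\|\eta_{k+1}\|_q\le C_q\,(R_{k-1}/R_k)^{d/2}\,\|\eta_k\|_q,
\]
where $C_q$ does not depend on $k$. Since $\|\eta_1\|_q<+\infty$, we deduce that $\|\eta_k\|_q\le C_q^{k-1}R_{k-1}^{-d/2}\|\eta_1\|_q$. As $d\ge5$,
\begin{equation}\label{summable}
\sum_{k\ge1}R_k^2\,\|\eta_k\|_q\le\|\eta_1\|_q\sum_{k\ge1}C_q^{k-1}\,2^{2k^2-d(k-1)^2/2}<+\infty.
\end{equation}

It remains to shorten the jumps. For $n\in\N^*$, the second difference of $i\mapsto(n-|i|)^+$ on $\Z$ is $\1_{\{n\}}+\1_{\{-n\}}-2\cdot\1_{\{0\}}$. Hence, for all $\xi\in\mathcal S$ and $h\in\R^d$,
\[
\partial J[\xi,h]=\partial\sum_{|i|<n}(n-|i|)\,J[\xi*\delta_{ih/n},h/n],
\]
and the weights $n-|i|$ add up to $n^2$. Let $\widehat J^k$ be obtained by making this substitution, with $n=R_k$, in the integrals which define $J^k$. Then $\partial\widehat J^k=\eta_k-\eta_{k+1}$ and the jumps of $\widehat J^k$ have length at most $\sqrt d$. For $k\ge1$, the density of $\widehat J_1^k$ has a norm $\|\cdot\|_q$ bounded by $3R_k^2\|\eta_k\|_q$. For $k=0$ we have $\widehat J^0_1=\mu+2\,\nu*\kappa_1$, whose density has finite norms by assumption. By \eqref{summable}, $J=\sum_k\widehat J^k$ has the required properties.
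\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We may suppose that $\langle\mu\rangle=\langle\nu\rangle=1$. Let us call good a martingale coupling whose costs $\C_\rho$ are all finite. By Minkowski's inequality and the mass transport principle, good couplings can be composed. Convolution with $\kappa_1$ is a good coupling between $\mu$ and $\mu*\kappa_1$. Lemma \ref{bounded} and Proposition \ref{flows} $(ii)$ provide a good coupling between $\mu*\kappa_1$ and $\lambda$, and a good coupling $P$ between $\lambda$ and $(\lambda+\nu)/2$. It remains to find one between $\lambda$ and $\nu$.

We start a chain $(X_n)$ from $\lambda$ and let it jump according to $p$. After each jump it stops with probability $d\nu/d(\lambda+\nu)$, evaluated at its position. Let $\tau$ be the number of jumps. By induction, the distribution of $X_n$ is $2^{-n}\lambda$ on $\{\tau>n\}$ and, for $n\ge1$, $2^{-n}\nu$ on $\{\tau=n\}$. So $\tau$ is finite and $X_\tau$ is distributed according to $\nu$. Define $\Q$ as in the proof of Proposition \ref{flows}. The $L^\rho(\Q)$ norm of $(X_{n+1}-X_n)\1_{\{\tau>n\}}$ is $(2^{-n}\C_\rho(P))^{1/\rho}$, which is summable in $n$. Therefore the distribution of $(X_0,X_\tau)$ is a good coupling between $\lambda$ and $\nu$.
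\end{proof}

\begin{remark}
In Lemma \ref{bounded}, the rate of a jump depends on its direction as well as on its starting point. Compare with the divisible sandpile, in which only the jumps of the simple random walk on $\Z^d$ are allowed. With such jumps, Levine, Murugan, Peres and Ugurcan \cite{LMPU} proved that nonconstant i.i.d. masses with finite variance cannot be levelled to their mean, in any dimension.
\end{remark}

\subsection{The Poisson and Ginibre processes}

We can now prove \eqref{main2}.

\begin{theorem}\label{poisson}
Let $\xi$ and $\xi'$ be independent Poisson processes on $\R^d$ with unit intensity, and let $(\mu,\nu)$ be one of the pairs $(\lambda,\xi)$, $(\xi,\lambda)$ and $(\xi,\xi')$. For all $\rho\ge1$,
\[
\M_\rho(\mu,\nu)<+\infty\iff d\ge5\ \text{ or }\ \rho<d/2.
\]
\end{theorem}

\begin{proof}
For $d\ge5$, Theorem \ref{thm3} applies. Let $d\le4$ and $\eta=\nu-\mu$. For $n\ge2$, the $n$-th cumulant of $H_t\xi(0)$ is $\int g_t^n\,d\lambda=c_nt^{-d(n-1)/2}$, with $c_n>0$. So $t^{d/4}H_t\eta(0)$ converges in distribution, with all its moments, to a nondegenerate centred Gaussian variable. For each $q\ge1$, $t^{d/4}\|H_t\eta\|_q$ thus has a positive and finite limit. If $\rho<d/2$, Theorem \ref{thm2} $(ii)$ applies with $\alpha=d/2$ and $q$ large. If $\rho\ge d/2$, let $\rho'=\max(1,d/2)$, which lies in $[1,2]$ and does not exceed $\rho$. Theorem \ref{thm2} $(i)$ shows that $\M_{\rho'}(\mu,\nu)=+\infty$, hence $\M_\rho(\mu,\nu)=+\infty$.
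\end{proof}

In dimensions $3$ and $4$, we thus have $W_\rho(\lambda,\xi)<+\infty=\M_\rho(\lambda,\xi)$ for all $\rho\ge d/2$. Theorem \ref{thm2} requires no independence, and it also determines the critical exponent for strongly correlated processes. The planar Ginibre process, for instance, behaves like the Poisson process in dimension four.

\begin{corollary}
Let $\xi$ be the infinite Ginibre process on $\R^2$, dilated so as to have unit intensity, and let $\rho\ge1$. Then each of $\M_\rho(\lambda,\xi)$ and $\M_\rho(\xi,\lambda)$ is finite iff $\rho<2$.
\end{corollary}

\begin{proof}
By Kostlan's theorem (see Section 4.7 \cite{HKPV}), the set of the values of $\pi|x|^2$ at the points of $\xi$ is distributed as $\{G_k\mid k\ge1\}$, where the $G_k$ are independent and $G_k$ has the Gamma distribution with shape $k$ and rate $1$. With $T=2\pi t$, the variable $T\,H_t\xi(0)$ is therefore distributed as $\sum_ke^{-G_k/T}$. This sum of independent variables with values in $[0,1]$ has mean $T$ and variance
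\[
\sum_{k\ge1}\big((1+2/T)^{-k}-(1+1/T)^{-2k}\big)=\frac T{2(2T+1)}\in\Big[\frac16,\frac14\Big]\qquad\text{for }T\ge1.
\]
By Rosenthal's inequality, each of its centred moments is bounded uniformly in $T\ge1$. By H\"older's inequality, its centred $L^1$ norm is then bounded from below. So for all $q\ge1$, $t\|H_t(\xi-\lambda)\|_q$ stays between two positive constants when $t\ge1$. Moreover $\xi(D)\le CH_1\xi(0)$ has moments of all orders. We conclude by Theorem \ref{thm2} $(ii)$ with $\alpha=2$, and by Theorem \ref{thm2} $(i)$ with $\rho=2$.
\end{proof}

\section{Appendix}\label{sec:app}

The first two lemmas are classical facts about stationary measures.

\begin{lemma}\label{campbell}
Let $J$ be a stationary measure on $\R^d\times\R^d$ with $\langle J_1\rangle<+\infty$, and let $\bar J(B)=\E\int_{D\times\R^d}\1_B(y-x)\,J(dx,dy)$. For any measurable function $\phi\ge0$ on $\R^d\times\R^d$,
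\[
\E\int\phi(x,y-x)\,J(dx,dy)=\int\!\!\int\phi(x,h)\,dx\,\bar J(dh).
\]
Consequently $\langle J_1\rangle=\langle J_2\rangle$, for every stationary $J$. Moreover, if $\xi,\xi'\in\mathcal S$ satisfy $\xi\le\xi'$ and $\langle\xi\rangle=\langle\xi'\rangle$, then $\xi=\xi'$.
\end{lemma}

\begin{proof}
For fixed $B$, the measure $A\mapsto\E[J(\{x\in A,\ y-x\in B\})]$ is locally finite and invariant by translation, hence equal to $\bar J(B)\lambda$. This proves the formula. The choice $\phi(x,h)=\1_D(x+h)$ gives $\langle J_2\rangle=\langle J_1\rangle$, and the case of infinite intensity follows by monotone convergence. Finally, $\xi'-\xi$ is nonnegative and gives mean mass $0$ to every translate of $D$.
\end{proof}

\begin{lemma}\label{ergodic}
Let $\sigma\in\mathcal S$ and let $\psi\in L^1(\lambda)$ be such that $\int\psi\,d\lambda=0$. Then $R^{-d}\int\psi(x/R)\,\sigma(dx)\to0$ in $L^1(\PP)$ as $R\to+\infty$.
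\end{lemma}

\begin{proof}
Let $\bar\sigma$ be the conditional expectation of $\sigma(D)$ given the invariant events. When $\psi$ is the indicator function of a box, the mean ergodic theorem gives $R^{-d}\int\psi(x/R)\,\sigma(dx)\to\bar\sigma\int\psi\,d\lambda$ in $L^1(\PP)$. Both sides are linear in $\psi$, with $L^1(\PP)$ norms bounded by $\langle\sigma\rangle\int|\psi|\,d\lambda$. So the convergence extends by density to all $\psi\in L^1(\lambda)$.
\end{proof}

The last two lemmas were used in the proofs of Theorem \ref{thm2} and Lemma \ref{bounded} respectively.

\begin{lemma}\label{gauss}
Let $T>0$ and $q\ge1$, and let $w$ be a measurable function on $\R^d$ such that $F=H_T|w|^q$ is finite almost everywhere. Then $H_s(F^{1/q})\ge e^{-d}F^{1/q}$ for all $s\in(0,2T]$.
\end{lemma}

\begin{proof}
We may suppose that $F$ is not identically zero. The function $x\mapsto\log F(x)+|x|^2/(2T)$ is the logarithm of a Laplace transform, hence convex, and therefore finite everywhere. By Jensen's inequality, $H_s\log F\ge\log F-ds/(2T)\ge\log F-d$. Applying Jensen's inequality again, we get $H_s(F^{1/q})\ge\exp(q^{-1}H_s\log F)\ge e^{-d}F^{1/q}$.
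\end{proof}

\begin{lemma}\label{range}
Let $q\ge2$. There is a constant $C$, depending only on $d$ and $q$, such that for all $R>0$ and every stationary function $f$ with range $L>0$ and $\|f\|_q<+\infty$,
\[
\|f*\kappa_R-\E[f(0)]\|_q\le C\,(L/R)^{d/2}\,\|f\|_q.
\]
\end{lemma}

\begin{proof}
When $R<L$, this holds with $C=2$. Otherwise let $n=\lfloor2R/L\rfloor\ge R/L$ and cut $[-R,R]^d$ into $n^d$ cubes with side $2R/n\ge L$. The centred averages of $f$ over these cubes have $L^q$ norms at most $2\|f\|_q$. Sorting the cubes by the parities of their coordinates splits these averages into at most $2^d$ families, each made of independent variables. By the Marcinkiewicz--Zygmund inequality, the sum over one family has $L^q$ norm at most $Cn^{d/2}\|f\|_q$. It remains to add the families and divide by $n^d$.
\end{proof}

\end{document}
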